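# Safe feature Gaussianization: the optimal trade-off between convergence and leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

The Yeo-Johnson (YJ) parameter of a federated dataset can be fitted by a bisection whose public messages are determined by the solution. In this paper, we ask whether the linear convergence of this method is the price of its privacy. We allow any randomized protocol that securely aggregates adaptively chosen sums. We prove that, without leakage, $k$-ary search is optimal up to an additive constant in the number of correct bits. We then locate, up to a constant factor in the exponent, the leakage at which this barrier disappears. With four sums per round, obtaining $b$ bits with leakage $2^{-\kappa}$ takes

$$\Theta\big(\min\{b,\ \sqrt{\kappa}+\log b\}\big)$$

rounds. The faster rate is attained by TaylorYJ, a protocol that combines search, secret Taylor expansions and randomized rounding.

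## 1 Introduction

In cross-silo Federated Learning, a few institutions train a model without pooling their records. Preprocessing is subject to the same restriction. Some steps, such as centering, need a single secure sum. Others are iterative, and each public iterate may disclose something about the data.

**Fitting the YJ transformation across silos.** The YJ transformation [15] Gaussianizes a feature by means of one parameter $\lambda$. Marchand et al. [9] proved that its negative log-likelihood is strictly convex. Their protocol, SecureFedYJ, aggregates four sums per step and opens only the sign of a derivative, which can be deduced from the minimizer. They mention a $k$-ary variant, and leave acceleration by Brent's method or a second-order method to future work. Xu and Cormode [13, 14] obtain a stable and superlinear federated fit with Brent's method, but their server sees the intermediate statistics. Becher et al. [2] reduce interaction by evaluating the likelihood on a grid.

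**Privacy and zero finding.** Requiring an approximation to disclose no more than the exact answer is the *functional privacy* of Feigenbaum et al. [4]. Binary search with a simulatable transcript was used for order statistics in [1]. Privacy is known to increase the cost of some two-party computations [8] and of approximating some NP-hard functions [5]. Without privacy, bisection is optimal in the worst case for smooth functions, even with adaptive linear information [11], while the average cost of precision $\varepsilon$ is of order $\log\log(1/\varepsilon)$ [10]. These results do not settle the case of the YJ likelihood, which is analytic and can be minimized superlinearly in the worst case.

**Problem and contributions.** We determine how fast a YJ fit can converge for a given leakage. Consider $T$ rounds of $m$ sums each, and set

$$N=mT,\qquad \beta=T\log_2(m+1).$$

Our contributions are as follows:

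1. Without leakage, no protocol obtains more than $T\log_2(1+m/4)+O(1)$ bits (Section 3). The search in SecureFedYJ and its $k$-ary variants attain this bound.
2. With leakage $2^{-cN\beta}$, TaylorYJ obtains $2^{\Omega(\beta)}$ bits (Proposition 4.1).
3. Both exponents have the right order (Proposition 4.2). Leakage $2^{-CN\beta}$ allows only $O(\beta)$ bits, and unrestricted leakage allows only $2^{O(\beta)}$ bits.

To our knowledge, no lower bound was known for this problem. Section 5 specializes the results to common communication budgets.

## 2 Background

**The Yeo-Johnson transformation.** With $\varphi(x)=\operatorname{sgn}(x)\log(1+|x|)$, the transformation can be written

$$\Psi_\lambda(x)=\int_0^x e^{(\lambda-1)\varphi(u)}\,du. \tag{1}$$

**The Yeo-Johnson likelihood.** Fix $B\ge5$. A *dataset* is a finitely supported probability measure $P$ on $[-B,B]$ with standard deviation at least $1/B$. Samples may thus carry weights. The dataset is *unweighted of size $n$* if $P=\frac1n\sum_i\delta_{x_i}$. We write $Pg$ for the average of $g$. Positive constants $c,C$, and those implicit in asymptotic notation, depend only on $B$.

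Let $\bar\varphi=P\varphi$, $\mu(\lambda)=P\Psi_\lambda$, $s(\lambda)=P\Psi_\lambda^2$ and $\sigma^2=s-\mu^2$. Up to a constant, the negative log-likelihood per sample is $F=\frac12\log\sigma^2-(\lambda-1)\bar\varphi$. It has a unique minimizer $\lambda_*$, which lies in a fixed interval $[-R,R]$ (Lemma A.1). The quantity

$$G_P=2\sigma^2F'=s'-2\mu\mu'-2\bar\varphi\,(s-\mu^2) \tag{2}$$

has the sign of $\lambda-\lambda_*$. Given $\bar\varphi$, comparing $\lambda_*$ with a public value therefore costs four sums. The *fitted triplet* is $\theta_*=(\lambda_*,\mu(\lambda_*),\sigma^2(\lambda_*))$.

**Aggregation protocols.** A *$(T,m)$-protocol* starts with a public random string $z_0$, independent of the data. Round $t=1,\dots,T$ has three steps:

1. The transcript $(z_0,\dots,z_{t-1})$ determines $m$ arbitrary real functions $g$, which the clients evaluate locally.
2. The averages $Pg$ enter a secure computation, which also receives $\bar\varphi$ for free.
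3. This computation publishes a finite string $z_t$. It may be any measurable function of the transcript, of all averages received so far, and of secret coins.

The output $\hat\lambda$ is a function of the transcript. The protocol *obtains $b$ bits* if $|\hat\lambda-\lambda_*|\le2^{-b}$ with probability at least $1/2$ on every dataset. Arithmetic is exact and the secure computation is ideal. We study the search for $\lambda_*$, and not the later release of a mean and variance at $\hat\lambda$.

**Threat model.** An honest-but-curious observer sees the transcript. A protocol has *leakage at most $\delta$* if any two datasets with the same fitted triplet produce transcripts within total variation distance $\delta$. It is *leak-free* if $\delta=0$.

As in [4], the reference is the exact solution. Proposition 4.1 of [9] is phrased in terms of the returned value, but its proof also gives this property. The returned value would be too weak a reference for general protocols, which could append their whole transcript to its insignificant digits.

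## 3 Without leakage, $k$-ary search is optimal

With $m=4(k-1)$ sums, one can compare $\lambda_*$ with $k-1$ values. The resulting search is leak-free and obtains $T\log_2k-O(1)$ bits. Neither other statistics nor randomization can improve on it.

**Proposition 3.1.** *If a leak-free $(T,m)$-protocol obtains $b$ bits, then*

$$b\le\min\{T\log_2(1+m/4),\ N/4\}+C.$$

*The same bound holds when accuracy and privacy are required only on unweighted datasets of one known size $n\ge CN$, provided the aggregated functions are $C^1$ on $(0,B)$.*

The proof is in Appendix B. The probability of a transcript is both a function of the aggregated sums and a function of $\theta_*$. We show that, on an open set of triplets, such a function is piecewise constant. It can jump across $\lambda_*=\tau$ only if all four statistics in (2) at $\tau$ lie in the span of the aggregated functions. Every leak-free protocol is thus in effect a comparison search that pays four sums per comparison.

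## 4 Trading leakage for speed: TaylorYJ

We now allow a small leakage. We use two subroutines.

- $\mathrm{Taylor}(a,\rho,q)$ aggregates $\partial_\lambda^j\Psi_\lambda$ and $\partial_\lambda^j(\Psi_\lambda^2)$ at $\lambda=a$, for $0\le j\le q$. It replaces $\mu,\mu',s,s'$ in (2) by their Taylor polynomials of degree $q-1$, which gives a polynomial $\tilde G$. It returns, in secret, the smallest minimizer of $|\tilde G|$ on $[a-\rho,a+\rho]$.
- $\mathrm{Round}(x,\varepsilon)$ returns $i\varepsilon$, $i\in\mathbb Z$, with probability $(1-|x/\varepsilon-i|)_+$, using secret coins.

Taylor iterations of high order are classical [12], and so is the masking of an approximation error by noise [4]. What we add is a schedule whose cost matches the lower bounds.

> **Algorithm 1: TaylorYJ**
>
> Set $k=m+1$, $L=\lfloor T/44\rfloor$, $\varepsilon_0=2^{-N\beta/800}$ and $\varepsilon_j=\varepsilon_{j-1}^k$.
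>
> 1. Run $L$ steps of $k$-ary search on $[-R,R]$. Let $a$ be the midpoint of the last interval.
> 2. Publish $a_0=\mathrm{Round}\big(\mathrm{Taylor}(a,Rk^{-L},\lfloor N/4\rfloor-1),\ \varepsilon_0\big)$.
> 3. For $j=1,\dots,L$, publish $a_j=\mathrm{Round}\big(\mathrm{Taylor}(a_{j-1},2\varepsilon_{j-1},4k),\ \varepsilon_j\big)$.
>
> **Output:** $a_L$.

**Proposition 4.1.** *For $\beta\ge C$, TaylorYJ is a $(T,m)$-protocol with leakage at most $2^{-N\beta/1000}$, even between datasets that share only $\lambda_*$. With probability one, it obtains $k^LN\beta/1000\ge2^{\beta/44}$ bits.*

**Proof.** Step 1 takes $4L$ rounds. Step 2 uses at most $N/2$ sums, hence at most $\lceil T/2\rceil$ rounds. Each iteration of Step 3 uses $8k+2\le18m$ sums. The total is at most $22L+\lceil T/2\rceil\le T$ rounds.

By Lemma A.2, there is a constant $K$ such that Taylor has error at most $(K\rho/q)^q$ whenever $|a-\lambda_*|\le\rho\le R$ and $K\rho\le q$. Since $N\ge\beta$ is large, Step 2 has $q\ge N/8\ge k/16$. Hence

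$$K\rho/q\le16KR\,k^{-L-1}\le16KR\,2^{-\beta/44}\le2^{-\beta/50},$$

and the error before rounding is at most $\varepsilon_0^2$. Thus $|a_0-\lambda_*|\le2\varepsilon_0$. By induction, the error before the $j$-th rounding is at most $(2K\varepsilon_{j-1})^{4k}\le\varepsilon_j^2$, and $|a_j-\lambda_*|\le2\varepsilon_j$. Taking $j=L$ gives the accuracy.

A simulator that knows $\lambda_*$ reproduces Step 1 exactly, and then publishes independent values $\mathrm{Round}(\lambda_*,\varepsilon_j)$. The laws of $\mathrm{Round}(x,\varepsilon)$ and $\mathrm{Round}(x',\varepsilon)$ are within $|x-x'|/\varepsilon$ in total variation. Coupling step by step, the real and simulated transcripts are within $\sum_j\varepsilon_j\le2\varepsilon_0$. The leakage is at most $4\varepsilon_0\le2^{-N\beta/1000}$. ∎

**Optimality of TaylorYJ.** Both guarantees are optimal up to constant factors in the exponents.

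**Proposition 4.2.** *Suppose that a $(T,m)$-protocol obtains $b$ bits.*

*(a) If its leakage is at most $2^{-CN\beta}$, then $b\le T\log_2(1+2m)+C$.*

*(b) Whatever its leakage, $b\le2^{C\beta}$.*

The proof is in Appendix C. Leak-free search obtains $\Omega(\beta)$ bits for large $\beta$, using $\lfloor m/4\rfloor$ comparisons per round, or one comparison every four rounds if $m<4$. For $\beta\ge C$, the best accuracy under leakage $2^{-\kappa}$ is therefore

$$b=\begin{cases}\Theta(\beta)&\text{if }\kappa\ge CN\beta,\\[2pt] 2^{\Theta(\beta)}&\text{if }\kappa\le cN\beta.\end{cases}$$

## 5 Applications

Throughout this section, $b$ is larger than a constant.

**The bandwidth of SecureFedYJ.** For $m=4$, we have $\beta=\Theta(T)$ and $N\beta=\Theta(T^2)$. Proposition 4.2(a) forces $T\ge c\min\{b,\sqrt\kappa\}$, and part (b) forces $T\ge c\log b$. The better of bisection and TaylorYJ matches these bounds. The optimal number of rounds is thus $\Theta(\min\{b,\sqrt\kappa+\log b\})$. With Proposition 3.1 for the first line, we get:

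| Allowed leakage | Optimal number of rounds |
|---|---|
| $0$ | $b+O(1)$ |
| $2^{-b^2}$ | $\Theta(b)$ |
| $2^{-b}$ | $\Theta(\sqrt b)$ |
| $2^{-(\log b)^2}$ or more | $\Theta(\log b)$ |

**Brent and Newton iterations.** Consider any adaptation of these methods with public evaluation points and $O(1)$ sums per round. If it converges superlinearly, in the sense that $b/T\to\infty$, then its leakage is at least $2^{-O(T^2)}$. This remains true however the iterates are rounded or perturbed.

**A single aggregation.** For $T=1$, a leak-free fit needs $\Theta(2^b)$ sums, so testing a full grid is optimal. With leakage $2^{-b}$, Propositions 4.1 and 4.2(a) show that $\Theta(b/\log b)$ sums are necessary and sufficient.

## 6 Conclusion

**Summary of our contributions.** Among aggregation protocols, linear convergence is the price of a leak-free YJ fit, and the search in SecureFedYJ is optimal up to a constant number of rounds. With the same bandwidth, superlinear convergence becomes possible at leakage $2^{-\Theta(T^2)}$.

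**Limitations and future work.** We count real sums and aggregation rounds. We do not count bits, gates, or the rounds internal to the secure computation. Our constants are not optimized, and we have not measured a practical speed-up. The model excludes non-additive local summaries, as well as the evaluation of $\Psi$ on every sample at a secret $\lambda$.

Unlike Proposition 3.1, Proposition 4.2 needs weighted datasets. For a fixed unweighted size, one sum of unlimited precision can encode an arbitrarily fine histogram, so a version for that setting would have to restrict the functions or the word length.

## A Additional properties of the Yeo-Johnson likelihood

### A.1 Uniform conditioning

The first lemma is a uniform form of the convexity theorem of [9].

**Lemma A.1.** *There are constants $R\ge1$ and $c>0$ such that every dataset has a unique minimizer $\lambda_*\in[-R,R]$, and $|G_P(\lambda)|\ge c|\lambda-\lambda_*|$ on $[-3R,3R]$. Moreover, $\theta_*$ is uniformly continuous for the weak topology.*

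*Proof.* Let $P$ be any probability measure on $[-B,B]$ with standard deviation at least $1/B$. By (1) and Hoeffding's covariance identity [6],

$$\sigma^2(\lambda)=\iint e^{(\lambda-1)(\varphi(u)+\varphi(v))}\,P(x<u\wedge v)\,P(x>u\vee v)\,du\,dv.$$

The integrand is positive exactly on $(x_-,x_+)^2$, where $x_\pm$ are the extremes of the support. Thus $2F''$ is the variance of $\varphi(u)+\varphi(v)$ under a density on this square, and is positive. As $\lambda\to\pm\infty$, $F'$ tends to $\varphi(x_\pm)-\bar\varphi$, so it has exactly one zero.

These measures form a weakly compact set, and $\mu,\sigma^2,F',F''$ are jointly continuous in $(P,\lambda)$. Hence $\theta_*$ is uniformly continuous and bounded, and $\sigma^2$ and $F''$ are bounded below on $[-3R,3R]$. ∎

**Lemma A.2.** *There is a constant $K$ such that, if $|a-\lambda_*|\le\rho\le R$ and $K\rho\le q$, then $\mathrm{Taylor}(a,\rho,q)$ is within $(K\rho/q)^q$ of $\lambda_*$.*

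*Proof.* By (1), the $j$-th derivatives of $\mu$ and $s$ are bounded by $C^{j+1}$ on $[-3R,3R]$, which contains $[a-\rho,a+\rho]$. Since $q!\ge(q/e)^q$, the four Taylor remainders are at most $\xi=(C_1\rho/q)^q$. If $K\ge C_1$, then $\xi\le1$, so $|\tilde G-G_P|\le C_2\xi$ on the interval. The returned point $\tilde\lambda$ satisfies $|\tilde G(\tilde\lambda)|\le|\tilde G(\lambda_*)|\le C_2\xi$, hence $|G_P(\tilde\lambda)|\le2C_2\xi$. We conclude by Lemma A.1, enlarging $K$. ∎

### A.2 A reference dataset

All hard instances are supported on $0\le y<1$, where $y=\varphi(x)$. From now on, functions are restricted to this range and written in the variable $y$. For $\lambda\ne0$, put

$$V_0=\operatorname{span}(1,y),\qquad U_\lambda=\operatorname{span}(e^{\lambda y},ye^{\lambda y},e^{2\lambda y},ye^{2\lambda y}),\qquad W_\lambda=V_0\oplus U_\lambda.$$

Another basis of $W_\lambda$ is $1,\varphi,\Psi_\lambda,\partial\Psi_\lambda,\Psi_\lambda^2,\partial\Psi_\lambda^2$, where $\partial\Psi_\lambda^2$ means $\partial_\lambda(\Psi_\lambda^2)$. By (2), a dataset that agrees with $P$ on $W_{\lambda_*(P)}$ has the same triplet as $P$.

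The *order* of an exponential polynomial $\sum_ip_i(y)e^{\alpha_iy}$ is $\sum_i(1+\deg p_i)$. A nonzero real exponential polynomial of order $d$ has at most $d-1$ real zeros [7].

Let $P^\circ$ be uniform on the six *anchors* $y\in\frac18\{1,3,4,5,6,7\}$. It is a dataset, as $\operatorname{Var}x\ge\operatorname{Var}y>0.06$. By (2), $G_{P^\circ}(0)$ is the third central moment of $y$, which is negative. Hence $\lambda^\circ=\lambda_*(P^\circ)>0$. We fix a compact interval $I$ around $\lambda^\circ$ such that $\{0\}$, $I$ and $2I$ are disjoint. The spaces $U_\lambda$, $\lambda\in I$, are then linearly independent modulo $V_0$.

## B Proof of Proposition 3.1

For a partial transcript $\pi=(z_0,\dots,z_t)$, write $|\pi|=t$. Let $p_\pi(P)$ be the probability that the transcript begins with $\pi$. Let $V_\pi$ be the span of $V_0$ and of the functions aggregated in rounds $1,\dots,t$ along $\pi$. We use only the following properties:

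- $\dim V_\pi/V_0\le N$, and $p_\pi(P)$ depends only on $P|_{V_\pi}$.
- The one-round extensions of $\pi$ share one space, which contains $V_\pi$ with codimension at most $m$. Their probabilities sum to $p_\pi$.

### B.1 A counting lemma

We start with a robust form of Kraft's inequality (see [3]).

**Lemma B.1.** *Consider a protocol that obtains $b$ bits. Let $\Lambda$ be a finite set of reals more than $2^{1-b}$ apart. For $\lambda\in\Lambda$, let $P_\lambda$ be a dataset with minimizer $\lambda$, and put $f_\pi(\lambda)=p_\pi(P_\lambda)$.*

*Suppose that each $\pi$ carries a partition of $\Lambda$ into at most $M+1$ cells. Suppose that this partition is trivial when $|\pi|=0$, and that the one-round extensions of $\pi$ share a partition refining that of $\pi$. Let $\omega_\pi$ be the largest oscillation of $f_\pi$ on a cell. If $\sum_\pi\omega_\pi\le1$, then*

$$|\Lambda|\le4\Gamma,\qquad\text{where }\Gamma=\min\{(1+M/T)^T,\,2^M\}.$$

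*Proof.* Define a probability $\nu_\pi$ on $\Lambda$ as follows. Descend the nested partitions along $\pi$, choosing a subcell uniformly at each step, and then choose a uniform point of the last cell. The numbers $d_t$ of choices along a descent satisfy $\sum_t(d_t-1)\le M$. Hence $\prod_td_t\le\Gamma$, and every cell has mass at least $1/\Gamma$.

Let $\Phi_t=\sum_{|\pi|=t}\nu_\pi f_\pi$, so that $\Phi_0=1$. The one-round extensions of $\pi$ share one measure, which gives each cell of $\pi$ the same mass as $\nu_\pi$ does. Thus $\Phi_{t+1}\le\Phi_t+\sum_{|\pi|=t}\omega_\pi$. Since $\max f_\pi\le\Gamma\nu_\pi f_\pi+\omega_\pi$, we get $\sum_{|\pi|=T}\max f_\pi\le2\Gamma$.

Each complete transcript is accurate for at most one $\lambda\in\Lambda$. Summing the success probabilities gives $|\Lambda|/2\le2\Gamma$. ∎

### B.2 Functions of both the sums and the triplet

We treat both cases of the proposition together, with data in $0<y<1$. The *parameters* of a dataset are its positive weights in the weighted case, and its $n$ positions in the unweighted case.

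Let $E\ni1$ be a finite-dimensional space of functions, of class $C^1$ in the unweighted case. A dataset with standard deviation above $1/B$ is *$E$-regular* if the map from its parameters to $P|_E$ is a submersion into the affine space of linear forms taking the value $1$ on $1$. This is an open condition on the parameters.

In the weighted case, regularity means that no nonconstant $g\in E$ is constant on the support. In the unweighted case, it means that no nonconstant $g\in E$ has $g'=0$ at every sample. In either case, linear algebra gives at most $\dim E$ points whose presence in the support ensures the submersion property.

Let $\lambda_*(P)=\tau\in I$. With all coefficients evaluated at $P$ and $\tau$, define

$$\chi_P=\partial\Psi_\tau^2-2\mu\,\partial\Psi_\tau-2\bar\varphi\,\Psi_\tau^2+(4\bar\varphi\mu-2\mu')\Psi_\tau-2\sigma^2\varphi. \tag{3}$$

Implicit differentiation of (2) gives $d\lambda_*=-(dP)\chi_P/G_P'(\tau)$, where $G_P'(\tau)>0$. It follows that

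$$d\theta_*\ \text{ is an invertible linear image of }\ \big((dP)\chi_P,\ (dP)\Psi_\tau,\ (dP)\Psi_\tau^2\big). \tag{4}$$

The three functions in (4) lie in $W_\tau$ and are independent modulo $V_0$.

**Lemma B.2.** *There is a fixed open box $\Theta=I'\times\Theta'$, with $I'\subset I$, such that for every $E$, each $\theta\in\Theta$ is the triplet of an $E$-regular dataset. In the unweighted case, this holds for every $n\ge C\dim E$.*

*Proof.* The derivative of a nonconstant element of $W_{\lambda^\circ}$ has at most four zeros. By (4), the triplet is therefore a submersive function of the six anchor positions at $P^\circ$. Choose a continuous right inverse on a small closed ball around $\theta_*(P^\circ)$.

Now change the anchor weights by at most $\gamma$, and place the remaining mass anywhere in $(0,1)$. For a small constant $\gamma$, Lemma A.1 shows that every triplet moves by at most half the radius of the ball. By Brouwer's fixed point theorem, moving the anchors still reaches every triplet in the ball of half the radius. Take $\Theta$ inside that ball.

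Place the remaining mass on the points that ensure regularity. In the unweighted case, use each of them once and spread the other samples as evenly as possible over the anchors. The anchor weights then change by $O(\dim E/n)$. ∎

**Lemma B.3.** *Let $V\supset V_0$ satisfy $\dim V/V_0\le N$, with $V\subset C^1$ in the unweighted case. Call $\tau\in I'$* touched *if $V\cap W_\tau\ne V_0$, and* tested *if $W_\tau\subset V$. At most $N$ points are touched, and at most $N/4$ are tested.*

*Suppose that $f(\theta_*(P))$ depends only on $P|_V$. Then $f$ takes the same value at any two points of $\Theta$ whose first coordinates are untouched and have no tested point between them.*

*Proof.* The counts follow from the independence of the four-dimensional spaces $W_\tau/V_0$.

Let $\theta\in\Theta$ have an untouched first coordinate $\tau$. Take a dataset with triplet $\theta$ that is regular for $E=V+W_\tau$. The three functions in (4) are independent modulo $V$, so $(P|_V,\theta_*)$ is a submersion. All triplets near $\theta$ are thus attained with one value of $P|_V$, and $f$ is constant near $\theta$. Consequently, $f$ is constant on each open slab into which the touched points cut $\Theta$.

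Now let $\tau$ be touched but not tested. Choose a linear form $\ell$ on $E=V+W_\tau$ that vanishes on $V$ but not on $W_\tau$. By (3),

$$\ell(\chi_P)=\ell(\partial\Psi_\tau^2)-2\mu\,\ell(\partial\Psi_\tau)-2\bar\varphi\,\ell(\Psi_\tau^2)+(4\bar\varphi\mu-2\mu')\,\ell(\Psi_\tau)$$

is a nonzero polynomial in $(\bar\varphi,\mu,\mu')$.

Start from an $E$-regular dataset with triplet in $\{\tau\}\times\Theta'$. Regularity lets us perturb $(\bar\varphi,\mu,\mu')$ freely while adjusting $s'$ to keep $G_P(\tau)=0$. We obtain a regular dataset with triplet in $\{\tau\}\times\Theta'$ and $\chi_P\notin V$. There, $(P|_V,\lambda_*)$ is a submersion. One value of $P|_V$ therefore occurs in both slabs adjacent to $\tau$, and $f$ agrees on them. ∎

### B.3 End of the proof

For a leak-free protocol, each $p_\pi$ is a function of $\theta_*$, so Lemma B.3 applies with $V=V_\pi$. There are countably many partial transcripts, hence countably many touched points in total. Choose an arithmetic progression $\Lambda\subset I'$ of step $3\cdot2^{-b}$ that avoids them, with $|\Lambda|\ge2^b|I'|/3-1$.

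For each $\lambda\in\Lambda$, Lemma B.2 gives a dataset $P_\lambda$ with triplet in $\{\lambda\}\times\Theta'$. For each $\pi$, cut $\Lambda$ at the points tested by $V_\pi$. Lemma B.1 applies with $M=N/4$ and $\omega_\pi=0$, and gives the claimed bound. ∎

## C Proof of Proposition 4.2

We work on the grid $y\in\{0,1/D,\dots,(D-1)/D\}$. Here $D$ is a multiple of a large constant $D_0$, itself a multiple of $8$, so the grid contains the anchors. Functions and signed measures on the grid are vectors in Euclidean $\mathbb R^D$. We view $V_\pi$, $U_\lambda$ and $W_\lambda$ as subspaces of $\mathbb R^D$.

### C.1 Separation of exponential polynomials

**Lemma C.1.** *Let $u,u'$ be exponential polynomials with exponents in $\{0\}\cup I\cup2I$, whose orders sum to at most $d\le D$. Suppose that every exponent of $u$ is at distance at least $h$ from every exponent of $u'$, where $0<h\le1/D$. Then $\|u+u'\|\ge h^{3d}\|u\|$.*

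*Proof.* We may assume that the orders sum to $d$. List the nodes $\zeta_l=e^{\alpha_l/D}$, $l\le d$, with multiplicity. The nodes of $u$ are at distance at least $h/D\ge h^2$ from those of $u'$. Let $\Omega$ be the union of the open complex discs of radius $\rho=h^2/2$ around the nodes of $u$.

Fix $0\le j<D$. Let $H$ be the Hermite interpolant, of degree less than $d$, of the function equal to $\zeta^j$ near the nodes of $u$ and to $0$ near those of $u'$. Its Newton form is

$$H(\zeta)=\sum_{i=1}^dc_i\prod_{l<i}(\zeta-\zeta_l),\qquad c_i=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\zeta^j\,d\zeta}{\prod_{l\le i}(\zeta-\zeta_l)}.$$

The contour has length at most $2\pi\rho d$ and stays at distance at least $\rho$ from all nodes. On it, $|\zeta|^j\le C$. Thus $|c_i|\le Cd\rho^{1-i}$. As $|\zeta_l|\le2$, the absolute values of the coefficients of $H$ sum to at most $Cd^2(6/h^2)^{d-1}$.

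Let $S$ be the shift by $1/D$. Each of $u,u'$ is annihilated by the product of the $S-\zeta_l$ over its own nodes. Hence $H(S)(u+u')=S^ju$. Evaluating at $0$ expresses $u(j/D)$ through the first $d$ grid values of $u+u'$. For large $D_0$, we obtain

$$\|u\|\le C\sqrt D\,d^2(6/h^2)^{d-1}\|u+u'\|\le h^{-3d}\|u+u'\|.\qquad∎$$

### C.2 Random datasets with a prescribed triplet

Evaluation at the anchors is an isomorphism from $W_\lambda$ to $\mathbb R^6$. There is thus a signed measure $\upsilon_\lambda$ on the anchors, smooth in $\lambda$, that annihilates $1,\varphi,\Psi_\lambda,\partial\Psi_\lambda,\Psi_\lambda^2$ and takes the value $1$ on $\partial\Psi_\lambda^2$. With $\mathrm{Unif}$ the uniform measure on the grid, set

$$Q=(1-\gamma)P^\circ+\gamma\,\mathrm{Unif},\qquad P_\lambda=Q-G_Q(\lambda)\,\upsilon_\lambda.$$

We have $|G_Q(\lambda)|\le C(\gamma+|\lambda-\lambda^\circ|)$. Fix $\gamma>0$ and shrink $I$, independently of $D$, so that for $\lambda\in I$ the measure $P_\lambda$ has weights at least $\gamma/D$ and variance at least $0.05$. By (2), $\lambda_*(P_\lambda)=\lambda$. Moreover, $P_\lambda|_{V_0}$ is constant and $\|P_\lambda-P_{\lambda'}\|\le C|\lambda-\lambda'|$.

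Let $\Pi_\lambda$ be the orthogonal projection onto $W_\lambda^\perp$. The $D\times6$ matrix of the exponential basis of $W_\lambda$ contains the anchor rows, so its least singular value is at least $c$. Its derivative has norm at most $C\sqrt D$. Hence $\|\Pi_\lambda-\Pi_{\lambda'}\|\le C\sqrt D\,|\lambda-\lambda'|$.

For $0<r\le1$ and a standard Gaussian vector $Z\in\mathbb R^D$, define

$$X_\lambda=P_\lambda+r\Pi_\lambda Z.$$

If $r\|Z\|\le D^{-2}$, then $X_\lambda$ is a dataset with the same triplet as $P_\lambda$. Otherwise, we still run the protocol on the averages of $X_\lambda$, extending its rules to all real inputs if needed. Let $\mathcal Z$ be the event $\|Z\|\le D$. By Markov's inequality, it has probability at least $1-1/D$.

For $0<\eta\le1$, we say that $\lambda$ is *$\eta$-hidden from $V$* if $\operatorname{dist}(u,V)\ge\eta\|u\|$ for all $u\in U_\lambda$.

**Lemma C.2.** *Let $\lambda\in I$ be $\eta$-hidden from $V\supset V_0$, and let $\lambda'\in I$ satisfy $|\lambda'-\lambda|\le r\eta^2D^{-6}$. Then every measurable $\phi\ge0$ that depends only on the averages over $V$ satisfies*

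$$\mathbb E\,\phi(X_{\lambda'})\ge(1-1/D)\,\mathbb E\big[\phi(X_\lambda)\mathbf 1_{\mathcal Z}\big].$$

*Proof.* The averages over $V_0$ are constant, so only the projection onto $V_1=V\cap V_0^\perp$ matters. Write a unit vector $v\in V_1$ as $v_0+u+\Pi_\lambda v$, with $v_0\in V_0$ and $u\in U_\lambda$. Then $\eta\|u\|\le\|\Pi_\lambda v\|$, and

$$1=\langle v,u+\Pi_\lambda v\rangle\le2\|\Pi_\lambda v\|/\eta.$$

The projection of $X_\lambda$ onto $V_1$ therefore has covariance at least $(r\eta/2)^2\,\mathrm{Id}$.

Apply the affine map that turns this projection into a standard Gaussian vector $w$. Then $w=OZ$ with $OO^\top=\mathrm{Id}$, so $\|w\|\le\|Z\|$. Under $\lambda'$, the same map gives the law $\mathcal N(\xi,\mathrm{Id}+\Delta)$. The Lipschitz bounds above yield $\|\xi\|,\|\Delta\|\le D^{-5}$ for large $D_0$. On $\|w\|\le D$, the logarithm of the ratio of the two densities is

$$-\tfrac12\log\det(\mathrm{Id}+\Delta)-\tfrac12(w-\xi)^\top(\mathrm{Id}+\Delta)^{-1}(w-\xi)+\tfrac12\|w\|^2=O(D^{-3}).$$

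The ratio is thus at least $1-1/D$ there, and integrating proves the claim. ∎

### C.3 Proof of part (a)

Set

$$D=D_0(1+2m)^T,\qquad\eta=D^{-(12N+19)},\qquad r=\eta^3,\qquad\Lambda=I\cap D^{-1}\mathbb Z.$$

Since $\log D=O(\beta)$, the hypothesis ensures that the leakage $\delta$ is at most $\eta^6$. For large $D_0$, we have $|\Lambda|>4(1+2m)^T$ and $D\ge4N+6$.

A *gap* is a closed interval between consecutive points of $\Lambda$. It is *exposed* by $\pi$ if one of its points is not $\eta$-hidden from $V_\pi$. Exposed gaps remain exposed when $\pi$ is extended. By Lemma C.1, no gap is exposed when $|\pi|=0$.

**At most $2N$ gaps are exposed.** Otherwise, taking alternate exposed gaps gives points $\tau_1,\dots,\tau_{N+1}$ at least $1/D$ apart, and unit vectors $u_l\in U_{\tau_l}$ at distance less than $\eta$ from $V_\pi$. Their projections onto $V_\pi$ are dependent modulo $V_0$. Hence

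$$\Big\|\sum_lc_lu_l-v_0\Big\|<(N+1)\eta$$

for some $v_0\in V_0$ and coefficients with $\max_l|c_l|=1$. Isolate a term with $|c_l|=1$, and apply Lemma C.1 with $d=4N+6$ and $h=1/D$. The same norm is then at least $D\eta$, a contradiction.

**Transcript probabilities barely change across the other gaps.** Put $f_\pi(\lambda)=p_\pi(P_\lambda)$ and $e_\pi(\lambda)=\mathbb E|p_\pi(X_\lambda)-f_\pi(\lambda)|$. For each $t$ and $\lambda$, privacy and Markov's inequality give

$$\sum_{|\pi|=t}e_\pi(\lambda)\le2\delta+2\Pr(r\|Z\|>D^{-2})\le4\eta^6D^5. \tag{5}$$

The finer grid $\Lambda'=I\cap\eta^5D^{-6}\mathbb Z$ contains $\Lambda$ and has at most $D^7\eta^{-5}$ points. Let $\lambda,\lambda'$ be neighbours of $\Lambda'$ in a gap that $\pi$ does not expose. Lemma C.2 with $\phi=|p_\pi-f_\pi(\lambda')|$ and the triangle inequality give

$$\Pr(\mathcal Z)\,|f_\pi(\lambda)-f_\pi(\lambda')|\le e_\pi(\lambda)+\frac{e_\pi(\lambda')}{1-1/D}.$$

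In particular, $|f_\pi(\lambda)-f_\pi(\lambda')|\le2e_\pi(\lambda)+2e_\pi(\lambda')$.

**Counting.** For each $\pi$, cut $\Lambda$ at the exposed gaps. Summing the last bound along $\Lambda'$ gives $\omega_\pi\le4\sum_{\lambda\in\Lambda'}e_\pi(\lambda)$. By (5),

$$\sum_\pi\omega_\pi\le16(T+1)D^{12}\eta\le1.$$

If $2^{1-b}<1/D$, Lemma B.1 with $M=2N$ gives $|\Lambda|\le4(1+2m)^T$, a contradiction. Hence $b\le\log_2(2D)$. ∎

### C.4 Proof of part (b)

Set $k=m+1$, $D=D_0k^{2T}$ and $r=D^{-3}$. Define

$$\eta_0=D^{-18},\qquad h_{t+1}=\eta_t^3,\qquad\eta_{t+1}=h_{t+1}^{14k}.$$

Let $J_0=I$, with left endpoint $\lambda_0$. For $0\le t\le T$, draw $l_{t+1}$ independently and uniformly from $\{0,\dots,D-1\}$, and put

$$\lambda_{t+1}=\lambda_t+2l_{t+1}h_{t+1},\qquad J_{t+1}=[\lambda_{t+1},\lambda_{t+1}+h_{t+1}].$$

The $D$ candidates for $J_{t+1}$ lie in $J_t$ and are at least $h_{t+1}$ apart. Moreover,

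$$|\lambda_{t+1}-\lambda_t|\le2D\eta_t^3\le r\eta_t^2D^{-6}. \tag{6}$$

For $t\le T$, call $(V,J_t)$ *good* if, for all $0\le i\le T-t$,

$$\operatorname{dist}(u,V)\ge\eta_t^{k^i}\|u\|\quad\text{for every sum $u$ of $k^i$ elements of }\bigcup_{\tau\in J_t}U_\tau. \tag{7}$$

Lemma C.1, with $d=6k^i$ and $h=1/D$, shows that $(V_0,J_0)$ is good.

**A round spoils at most $N$ candidates.** Let $(V,J_t)$ be good, with $t<T$, and let $V'\supset V$ satisfy $\dim V'/V\le m$. Write $h=h_{t+1}$ and fix $i\le T-t-1$.

Suppose that $k$ candidates violate (7) for $V'$ at index $i$, with unit witnesses $u_1,\dots,u_k$. Their projections onto $V'$ are dependent modulo $V$. Some combination $w=\sum_lc_lu_l$ with $\max_l|c_l|=1$ therefore satisfies

$$\operatorname{dist}(w,V)<k\,\eta_{t+1}^{k^i}=k\,h^{14k^{i+1}}.$$

Lemma C.1 with $d=4k^{i+1}$ gives $\|w\|\ge h^{12k^{i+1}}$. Applying (7) to $(V,J_t)$ at index $i+1$, and using $\eta_t\ge h$, we get $\operatorname{dist}(w,V)\ge h^{13k^{i+1}}$. This is a contradiction, since $kh\le1$.

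Each of the at most $T$ indices thus excludes at most $m$ candidates. Hence $(V',J_{t+1})$ is good with probability at least $1-N/D$.

**Most executions stay good.** In this part, put $f_\pi(\lambda)=\mathbb E\,p_\pi(X_\lambda)$, and let

$$q_t=\mathbb E\sum_{|\pi|=t}f_\pi(\lambda_t)\,\mathbf 1\{(V_\pi,J_t)\text{ is good}\},$$

where the expectation is over the intervals. Then $q_0=1$. If $(V_\pi,J_t)$ is good, then $\lambda_t$ is $\eta_t$-hidden from $V_\pi$. By (6) and Lemma C.2, every candidate satisfies

$$f_\pi(\lambda_{t+1})\ge(1-1/D)\,\mathbb E_Z\big[p_\pi(X_{\lambda_t})\mathbf 1_{\mathcal Z}\big]. \tag{8}$$

The right-hand side does not depend on the candidate, and the one-round extensions of $\pi$ share one space $V'$. For $t<T$, it follows that

$$q_{t+1}\ge(1-N/D)(1-1/D)(q_t-1/D)\ge q_t-(N+2)/D.$$

**The last digit cannot be guessed.** A complete transcript has an output at distance less than $h_{T+1}$ from at most one candidate for $\lambda_{T+1}$. By (8) with $t=T$, the protocol run on $X_{\lambda_{T+1}}$ misses $\lambda_{T+1}$ by at least $h_{T+1}$ with probability at least $q_T-3/D$.

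On $\mathcal Z$, this input is a dataset with minimizer $\lambda_{T+1}$. Both events hold with probability at least

$$1-\frac{T(N+2)+4}{D}\ge1-\frac7{D_0}>\frac12,$$

where we used $T\le N\le k^T$. Some dataset therefore has error at least $h_{T+1}$ with probability above $1/2$. We conclude that

$$b\le\log_2(1/h_{T+1})=54\,(42k)^T\log_2D\le2^{C\beta}.\qquad∎$$
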